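\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\CF}{\operatorname{CF}}
\newcommand{\NCF}{\operatorname{NCF}}
\newcommand{\NAE}{\operatorname{NAE}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PureNAENC}{\textnormal{\textsc{Pure-NAE-NC}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Pure NAE Completeness from Three-Colouring:\\
A Short Proof and the Degree Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Placing the uniform not-all-equal table on every edge of a $3$-uniform
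hypergraph defines an empirical model. Katende proved that it is NP-complete
to decide whether this model has contextual fraction zero, even for simple
hypergraphs of maximum degree seven given with a proper two-colouring.

We give a short proof by direct reduction from graph three-colouring. It rests
on one identity: four random signs with pairwise correlation $-1/3$ satisfy
\[
\Ex\bigl[(X_1+X_2+X_3+X_4)^2\bigr]=4-12\cdot\tfrac13=0.
\]
The identity both selects a colour at each graph vertex and copies values
between occurrences. The resulting hypergraphs are linear and have maximum
degree four. A variant reaches maximum degree three, whereas the contextual
fraction always vanishes when the maximum degree is at most two.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The contextual fraction $\CF(e)$ of Abramsky, Barbosa, and Mansfield
\cite{ABM} vanishes exactly when the local tables of an empirical model $e$ are
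the marginals of one global distribution. Let $e_H$ be the model that puts the
uniform $\NAE_3$ table on each edge of a $3$-uniform hypergraph $H$. Then
\[
\CF(e_H)=0
\quad\Longrightarrow\quad
H\text{ is two-colourable}.
\]
Katende \cite[Theorem~5.12]{Katende} showed that the condition on the left is
NP-complete to decide, even if $H$ is simple, has maximum degree at most seven,
and comes with a witness for the condition on the right. This paper gives a
shorter proof of that theorem, with a smaller degree bound.

\paragraph{Relation to the original proof.}
The argument in \cite{Katende} has four stages. A symmetry quotient turns the
contextual-fraction LP into a congestion game. For anchor hypergraphs, the game
is rewritten over the stable-set polytope and its endpoint is identified with
the fractional-colouring condition $\chi_f\le3$. NP-hardness of that condition
is quoted from \cite[Theorem~3.9.2]{SU}. Finally, degrees are reduced by a
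six-edge equality gadget, which requires a conditional extension law and a
transfer of packings in both directions. We use none of these intermediate
results. A single four-point lemma takes their place, and the source of
hardness is ordinary three-colouring of unrestricted graphs.

\subsection{Contributions}

\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=2.7em]
\item \textbf{A direct completeness proof.}
Sections~\ref{sec:fair} and~\ref{sec:completeness} prove the full theorem, with
hard instances that are linear and have maximum degree four. The saving comes
from asking less of the gadgets. Copies of a variable need only agree almost
surely under a distribution with the prescribed marginals, and the translates
of the single triple $\{0,1,3\}$ around a cycle achieve this.

\item \textbf{The exact degree threshold.}
Section~\ref{sec:degree}, which the main proof does not need, shows that the
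problem is NP-complete at maximum degree three and trivial at maximum degree
two.
\end{enumerate}

\subsection{What is taken from earlier work}

The main proof invokes three textbook facts. Graph three-colourability is
NP-complete \cite{GJS}. A point in the convex hull of a subset of
$\mathbb R^d$ is a convex combination of at most $d+1$ of its elements
(Carath\'eodory's theorem). Feasibility of a rational linear program is
decidable in polynomial time. For the last two, see \cite{Schrijver}.

Several ideas are also borrowed, although we prove everything we need about
them. Adding a common anchor to the edges of a graph, and obtaining a
two-colouring by separating the anchor from the rest, is Katende's
construction \cite[Section~5.1]{Katende}. We apply it to the Cartesian product
$G\,\square\,K_3$, the classical encoding of colourings as stable sets
\cite{Chvatal}. Cycles of copies are a standard way to bound occurrences
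\cite{Tovey}, and $\{0,1,3\}$ is the difference set of the Fano plane.

Part (i) of the four-point lemma is the familiar covering of a four-colourable
graph by cuts; see \v{S}\'amal \cite[Corollaries~2.2 and~2.3]{Samal}. Part (ii)
is the equality case of a negative-type inequality \cite{DL}. For the
six-edge gadget, its conclusion also appears in \cite[Lemma~5.8]{Katende}.
Using prescribed marginals to force constraints almost surely, and certifying
feasibility by Carath\'eodory's theorem, both go back at least to Pitowsky's
work on correlation polytopes \cite{Pitowsky}.

\section{Fair colourings and the four-point lemma}
\label{sec:fair}

All hypergraphs $H=(U,F)$ are finite, $3$-uniform, and \emph{simple}: $F$ is a
set of three-element subsets of $U$. Isolated vertices are discarded. Two
distinct vertices are \emph{adjacent} if some edge contains both, and $H$ is
\emph{linear} if no two edges share two vertices. We write bits as signs, so
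that $\NAE_3$ consists of the six nonconstant triples in $\{\pm1\}^3$. A
\emph{proper two-colouring} is a map $U\to\{\pm1\}$ that is constant on no edge.
A \emph{strong four-colouring} is a map $U\to\Z_4$ that is injective on every
edge.

We recall the model $e_H$ from \cite[Sections~2 and~4]{Katende}. It has an
observable $u$ for each vertex and an observable $u^f$ for each incidence
$u\in f\in F$. The context $\{u^f:u\in f\}$ carries the uniform table on
$\NAE_3$, and the context $\{u,u^f\}$ carries the uniform table on the two equal
pairs. The number $\NCF(e_H)=1-\CF(e_H)$ is the largest total mass of a
nonnegative weighting of global assignments that gives no local event more
mass than its table does.

\begin{definition}[Fair colouring]
A \emph{fair colouring} of $H$ is a random map $X:U\to\{\pm1\}$ whose
restriction to each edge is uniformly distributed on $\NAE_3$.
\end{definition}

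\begin{proposition}[Noncontextuality]
\label{prop:fair}
$\CF(e_H)=0$ if and only if $H$ has a fair colouring.
\end{proposition}

\begin{proof}
Each table has mass one, so a feasible weighting of mass one is the same thing
as a distribution whose marginals are the tables. Under such a distribution
$u^f=u$ almost surely, and the vertex observables form a fair colouring.
Conversely, if $X$ is fair, then each $X(u)$ is uniform, and giving $u$ and
all $u^f$ the value $X(u)$ reproduces every table.
\end{proof}

\begin{lemma}[Four-point lemma]
\label{lem:four}
For every hypergraph $H$:
\begin{enumerate}[label=(\roman*)]
\item if $H$ has a strong four-colouring, then it has a fair colouring;
\item if $X$ is a fair colouring and $K$ is a set of four pairwise adjacent
vertices, then $\sum_{u\in K}X(u)=0$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $\sigma$ uniformly among the six maps $\Z_4\to\{\pm1\}$ with sum zero.
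On any three elements of $\Z_4$, these maps restrict to the six nonconstant
triples, once each. Hence $\sigma\circ\varphi$ is fair for every strong
four-colouring $\varphi$.

(ii) Two given coordinates agree in two of the six nonconstant triples, so
$\Ex[X(u)X(v)]=-1/3$ for adjacent $u,v$. Therefore
\[
\Ex\Bigl[\Bigl(\sum_{u\in K}X(u)\Bigr)^2\Bigr]=4-12\cdot\frac13=0.
\qedhere
\]
\end{proof}

\section{Pure \texorpdfstring{$\NAE_3$}{NAE3} completeness from three-colouring}
\label{sec:completeness}

\subsection{The ring hypergraph}

Let $G=(V,E)$ be a simple graph with $V\ne\varnothing$. On the set
$W:=\{r\}\cup\{v_1,v_2,v_3:v\in V\}$, let $A$ be the hypergraph with edges
\begin{equation}
\label{eq:anchor}
\{r,v_i,v_j\}\quad(v\in V,\ 1\le i<j\le3),
\qquad
\{r,u_i,v_i\}\quad(uv\in E,\ 1\le i\le3).
\end{equation}
List these edges as $T_1,\ldots,T_m$, and note that $m\ge3$. The \emph{ring
hypergraph} $H(G)$ has vertex set $W\times\Z_{4m}$ and edges
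\begin{equation}
\label{eq:ring}
\{w\}\times\{k,k+1,k+3\}\quad(w\in W,\ k\in\Z_{4m}),
\qquad
T_\ell\times\{4\ell\}\quad(1\le\ell\le m).
\end{equation}
We call these \emph{ring edges} and \emph{link edges}, respectively, and call
$\{w\}\times\Z_{4m}$ a \emph{ring}. Put $s(r):=1$ and $s(w):=-1$ for $w\ne r$.

\begin{lemma}[Shape of the instance]
\label{lem:shape}
The hypergraph $H(G)$ is linear and has maximum degree four. Any four
consecutive vertices of a ring are pairwise adjacent. The map
$(w,k)\mapsto(-1)^ks(w)$ is a proper two-colouring.
\end{lemma}

\begin{proof}
The six nonzero differences of $\{0,1,3\}$ are $\pm1,\pm2,\pm3$, and they are
distinct modulo $4m$. Thus two vertices of a ring lie in exactly one ring edge
if their cyclic distance is $1$, $2$, or $3$, and in none otherwise. The link
edges are pairwise disjoint and meet each ring at most once. This gives
linearity and the adjacency claim. Each vertex lies in three ring edges and at
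most one link edge. Finally, a ring edge contains positions of both parities,
and each $T_\ell$ contains $r$ together with vertices other than $r$.
\end{proof}

\begin{theorem}[Three-colouring endpoint]
\label{thm:endpoint}
$G$ is three-colourable if and only if $H(G)$ has a fair colouring.
\end{theorem}

\begin{proof}
Let $\gamma:V\to\{1,2,3\}$ be a proper colouring of $G$. Put $\kappa(r):=0$, and
let $\kappa(v_i)$ be the element of $\{1,2,3\}$ congruent to $\gamma(v)+i$ modulo
$3$. Then $\kappa$ is injective on each triple in \eqref{eq:anchor}. Hence
\[
(w,k)\longmapsto\kappa(w)+k\pmod4
\]
is injective on each edge in \eqref{eq:ring}, and Lemma~\ref{lem:four}(i) gives
a fair colouring.

Conversely, let $X$ be a fair colouring of $H(G)$. By
Lemma~\ref{lem:four}(ii), almost surely every four consecutive values on a ring
sum to zero. Subtracting two successive sums gives $X(w,k+4)=X(w,k)$. The map
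$Y(w):=X(w,0)$ therefore takes the same values on $T_\ell$ as $X$ takes on
$T_\ell\times\{4\ell\}$, so $Y$ is a fair colouring of $A$.

Fix an outcome $y$ of $Y$ of positive probability. For each $v\in V$, the
vertices $r,v_1,v_2,v_3$ are pairwise adjacent in $A$. By
Lemma~\ref{lem:four}(ii) their signs sum to zero, so exactly one index $i$
satisfies $y(v_i)=y(r)$. Give $v$ the colour $i$. If both ends of an edge $uv$
received colour $i$, then $y$ would be constant on $\{r,u_i,v_i\}$, contrary to
fairness. Thus $G$ is three-colourable.
\end{proof}

\subsection{The completeness theorem}

As in \cite{Katende}, an instance of \PureNAENC{} consists of a simple
$3$-uniform hypergraph $H$ with all degrees at most seven and a proper
two-colouring of $H$. It is a YES instance when $\CF(e_H)=0$.

\begin{theorem}[Katende's theorem, with degree four]
\label{thm:main}
The problem \PureNAENC{} is NP-complete, and it remains so for linear
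hypergraphs of maximum degree four. On either family, deciding $\CF(e_H)>0$ is
coNP-complete and computing $\CF(e_H)$ exactly is NP-hard.
\end{theorem}

\begin{proof}
The hypergraph $H(G)$ and the two-colouring of Lemma~\ref{lem:shape} are
computable from $G$ in polynomial time. By Proposition~\ref{prop:fair} and
Theorem~\ref{thm:endpoint}, they form a YES instance exactly when $G$ is
three-colourable. This proves NP-hardness.

For membership in NP, the conditions on the input $H=(U,F)$ and its colouring
can be checked directly. For $x:U\to\{\pm1\}$, let
$p(x)\in\{0,1\}^{6|F|}$ record which nonconstant triple, if any, $x$ induces on
each edge. A fair colouring exists exactly when $(1/6,\ldots,1/6)$ lies in the
convex hull of the vectors $p(x)$. By Carath\'eodory's theorem, at most
$6|F|+1$ maps $x$ then suffice. These maps are the certificate, and the
verifier finds their weights by linear programming.

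The coNP statement follows by complementation, and the exact value of
$\CF(e_H)$ determines whether it is zero.
\end{proof}

\begin{remark}[Why the supplied colouring does not help]
The colouring in Lemma~\ref{lem:shape} exists for every $G$. At position $0$ it
gives $r,v_1,v_2,v_3$ signs with sum $-2$, so it has probability zero under any
fair colouring.
\end{remark}

\section{The exact degree threshold}
\label{sec:degree}

A slightly larger ring lowers the degree by one more. To show that this is
optimal, we use the following case of Brooks' theorem \cite{Brooks}: every
connected graph of maximum degree at most four, other than $K_5$, is
four-colourable.

\begin{theorem}[Degree two versus degree three]
\label{thm:degree}
Every simple $3$-uniform hypergraph $H$ of maximum degree at most two has
$\CF(e_H)=0$. The problem \PureNAENC{} is NP-complete for linear hypergraphs of
maximum degree three.
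\end{theorem}

\begin{proof}
Suppose that $H$ has maximum degree at most two. Its adjacency graph has
maximum degree at most four. In a component $K_5$, each of the five vertices
would lie in exactly two triples, all inside the component. This is impossible
because $3\nmid10$. Brooks' theorem therefore gives a strong four-colouring,
and Lemma~\ref{lem:four}(i) and Proposition~\ref{prop:fair} give $\CF(e_H)=0$.

For hardness, start again from $A$. For every $w\in W$ and $\ell\in\Z_m$, take
six vertices $x^w_\ell,z^w_\ell,a^w_\ell,b^w_\ell,c^w_\ell,d^w_\ell$ and,
suppressing the superscript, the five edges
\begin{equation}
\label{eq:cubic}
\{x_\ell,a_\ell,b_\ell\},\quad
\{x_\ell,c_\ell,a_{\ell+1}\},\quad
\{x_\ell,b_{\ell+1},c_{\ell+1}\},\quad
\{z_\ell,a_\ell,c_\ell\},\quad
\{z_\ell,b_\ell,d_\ell\}.
\end{equation}
Add the link edges $\{z^w_\ell:w\in T_\ell\}$ for $1\le\ell\le m$. The vertices
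$d^w_\ell$ have degree one, and all others have degree three. The only pairs of
letters repeated in \eqref{eq:cubic} are $xa$, $xb$, $xc$, and $ac$. Each occurs
once with equal indices and once with consecutive indices. The link edges are
disjoint and use each superscript at most once, so the hypergraph is linear.

Give the letters $x,z,a,b,c,d$ the offsets $\rho=0,0,1,2,3,1$, respectively.
Every edge in \eqref{eq:cubic} has three distinct offsets, and hence offsets of
both parities. All vertices of link edges have offset $0$. Thus
$(-1)^\rho s(w)$ is a proper two-colouring. If $G$ is three-colourable, take
$\kappa$ as in the proof of Theorem~\ref{thm:endpoint}. Then $\kappa(w)+\rho$
modulo $4$ is a strong four-colouring, so a fair colouring exists.

Conversely, let $X$ be fair. The vertices $a_\ell,b_\ell,c_\ell$ are adjacent to
one another and to each of $x_{\ell-1},x_\ell,z_\ell$. By
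Lemma~\ref{lem:four}(ii), almost surely
\[
X(x_{\ell-1})=X(x_\ell)=X(z_\ell)=-X(a_\ell)-X(b_\ell)-X(c_\ell).
\]
Hence $Y(w):=X(z^w_\ell)$ does not depend on $\ell$, and the link edges make $Y$
a fair colouring of $A$. The last paragraph of the proof of
Theorem~\ref{thm:endpoint} now yields a three-colouring of $G$. The construction
takes polynomial time, and membership in NP was shown in
Theorem~\ref{thm:main}.
\end{proof}

\section{Scope and conclusion}
\label{sec:scope}

The argument concerns the endpoint $\CF=0$, which is all that the completeness
theorem requires. Katende's compiler has linear size and preserves every value
of $\NCF$. Our instances have size $O(|V|(|V|+|E|))$, and we make no claim that
the rings preserve intermediate values. The results of \cite{Katende} on gated
composition, treewidth, and extension complexity are separate from the
completeness theorem and are not treated here.

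At the endpoint, one fact about four signs suffices. A random two--two split
of four colours realizes the uniform $\NAE_3$ tables, and those tables force a
two--two split on any four pairwise adjacent vertices.

\end{document}
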